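\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts}

\usepackage{theorem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Rem}[Lem]{Remark}

\newcommand{\qed}{\hbox{\rule{6pt}{6pt}}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}
\title{Monotonicity of the Hiai--Petz and Furuichi bounds for the Tsallis relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
The trace functions $-\Tr[X\ln_{\lambda}(X^{-p/2}Y^pX^{-p/2})^{1/p}]$, $p>0$, of positive definite matrices arose as upper bounds for the Umegaki and Tsallis relative entropies. They are shown to decrease under all quantum channels if and only if $|\lambda|\leq p\leq 1$, and in that case they decrease under all positive trace-preserving maps. More generally, for every $p>0$, all functions $f$ are determined for which $\Tr[Xf(X^{-p/2}Y^pX^{-p/2})]$ is monotone, and the equality case is settled for $p<1$. The main tool is an interpolation theorem for positive maps between weighted Schatten classes, in which the weights are combined by an arbitrary Kubo--Ando mean.
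\vspace{3mm}

\section{Introduction}
In 1993, Hiai and Petz \cite{HP} bounded the Umegaki relative entropy from above by $\frac1p\Tr[X\log (X^{p/2}Y^{-p}X^{p/2})]$, $p>0$. This bound tends to the Umegaki entropy as $p\to 0$ and equals the Belavkin--Staszewski entropy at $p=1$. Furuichi \cite{Fur} gave a version for the Tsallis relative entropy. For positive definite $X,Y$, real $\lambda$ and $p>0$, put $\ln_\lambda x\equiv (x^\lambda-1)/\lambda$, $\ln_0\equiv\log$, and
\begin{align*}
D_\lambda(X|Y)&\equiv \Tr[X^{1-\lambda}(\ln_\lambda X-\ln_\lambda Y)],\\
D_{\lambda,p}(X|Y)&\equiv-\Tr\left[X\ln_{\lambda}\left((X^{-p/2}Y^pX^{-p/2})^{1/p}\right)\right].
\end{align*}
He proved that
\begin{equation}\label{furuichi}
D_\lambda(X|Y)\leq D_{\lambda,p}(X|Y)
\end{equation}
for $0<\lambda\leq1\leq p$, and gave a counter-example for $(\lambda,p)=(0.9,\,0.3)$.

For commuting $X$ and $Y$ the two sides of (\ref{furuichi}) agree. We therefore ask when the right-hand side is a relative entropy in its own right, in the sense that it decreases under quantum channels. The answer is the triangle
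$$|\lambda|\leq p\leq 1,$$
and there complete positivity is not needed (Corollary \ref{cor_triangle}). We obtain this from a classification in which $\ln_\lambda$ is replaced by an arbitrary function (Theorem \ref{the_main}). For $p<1$ we also show that equality holds exactly when the two states can be recovered by a positive map (Theorem \ref{the_equality}).

Monotonicity under positive maps was known on the boundary of the triangle. The vertex $\lambda=0$, $p\to0$ is the theorem of M\"uller-Hermes and Reeb \cite{MR}. On the sides $p=|\lambda|$ we have $D_{\lambda,p}=D_\lambda$, which is covered by Kato \cite{Kato} and by Hiai and Jen\v{c}ov\'a \cite{HJ}. The side $p=1$ consists of maximal $f$-divergences \cite{HM}. Other monotone families joining the Umegaki and Belavkin--Staszewski entropies were constructed in \cite{MBV,CC}.

The closest general results are those of Furuya, Lashkari and Ouseph \cite{FLO}, who take Kubo--Ando means of relative modular operators, and of Roy \cite{Roy}, who describes all additive monotone R\'enyi divergences as mixtures of limits of an interpolation construction. For channels, the sufficiency part of our classification with $p<1$ can be derived from \cite{FLO}, although we have not found $D_{\lambda,p}$ discussed from this point of view. These works concern channels or $2$-positive maps. The passage to positive maps is not automatic, since some of the divergences in \cite{Roy} are not even invariant under transposition. Our contributions are this passage, the interpolation theorem behind it (Theorem \ref{the_mean}), the necessity part, and the equality condition.

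We write $M_n(\mathbb{C})$ for the $n\times n$ complex matrices, $P_n(\mathbb{C})$ for the positive definite ones (also written $X>0$), and $\|\cdot\|_r$ for the Schatten norm. The adjoint of a linear map $\Phi:M_n(\mathbb{C})\to M_m(\mathbb{C})$ with respect to the trace is $\Phi^*$. All positive maps are assumed to satisfy $\Phi(I)>0$ and $\Phi^*(I)>0$. For a positive trace-preserving (PTP) map, this only means that the output space is cut down to the support of $\Phi(I)$. A channel is a completely positive PTP map. For $A,B>0$ and $0\leq t\leq 1$, the weighted harmonic mean is $A\,!_t\,B\equiv((1-t)A^{-1}+tB^{-1})^{-1}$. By \cite{KA}, the Kubo--Ando means are the operations
\begin{equation}\label{ka}
A\,\sigma\,B=\int_{[0,1]}A\,!_t\,B\;d\nu(t),
\end{equation}
where $\nu$ is a probability measure.

\section{Positive maps and operator means of weights}
In this section, we study the weights for which a positive map is a contraction. We fix $0<p<1$ and put $q\equiv1-p$. For $A,W>0$, let
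$$N_p(A,W)\equiv\|W^{1/2}AW^{1/2}\|_{1/p}.$$
This number depends only on the eigenvalues of $AW$. Hence it is symmetric, it is increasing in each variable, and $N_p(SAS^*,W)=N_p(A,S^*WS)$ for invertible $S$. H\"older's inequality gives
\begin{equation}\label{holder}
\Tr[AB]\leq N_p(A,W)\,N_q(B,W^{-1}),\qquad A,B,W>0.
\end{equation}
If two of the three matrices are given, the third can be chosen so that equality holds. For $A$ or $B$ we solve $(W^{1/2}AW^{1/2})^{1/p}=(W^{-1/2}BW^{-1/2})^{1/q}$. For $W$ we take $A^{-1/2}(A^{1/2}BA^{1/2})^pA^{-1/2}$, and the two factors become $\Tr[AB]^p$ and $\Tr[AB]^q$.

For a positive map $\Phi:M_n(\mathbb{C})\to M_m(\mathbb{C})$, we denote by $\mathcal{A}_p(\Phi)$ the set of pairs $(W,W')\in P_n(\mathbb{C})\times P_m(\mathbb{C})$ such that
$$N_p(\Phi^*(H),W)\leq N_p(H,W')\quad\mbox{for all } H\in P_m(\mathbb{C}).$$
We need three lemmas.

\begin{Lem}\label{lem_dual}
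$(W,W')\in\mathcal{A}_p(\Phi)$ if and only if $(W'^{-1},W^{-1})\in\mathcal{A}_q(\Phi^*)$.
\end{Lem}
{\it Proof}:
Let $(W,W')\in\mathcal{A}_p(\Phi)$ and $K>0$. Choose $H>0$ giving equality in (\ref{holder}) for the triple $H,\Phi(K),W'$. Then
\begin{align*}
N_p(H,W')N_q(\Phi(K),W'^{-1})=\Tr[\Phi^*(H)K]&\leq N_p(\Phi^*(H),W)N_q(K,W^{-1})\\
&\leq N_p(H,W')N_q(K,W^{-1}),
\end{align*}
and we cancel $N_p(H,W')$. The converse is the same statement for $\Phi^*$ and $q$.
\hfill\qed

\begin{Lem}{\bf (\cite{Bei,MR})}\label{lem_sand}
For a PTP map $\Phi$ and $K,Z>0$, we have
$$N_q(\Phi(K),\Phi(Z)^{-p})\leq N_q(K,Z^{-p}).$$
Equivalently, $(Z^p,\Phi(Z)^p)\in\mathcal{A}_p(\Phi)$.
\end{Lem}

The inequality is the monotonicity of the sandwiched R\'enyi divergence of order $1/q$ under positive maps, and the equivalence is Lemma \ref{lem_dual}. The next proof is the variational argument of \cite{Zha,Kato}, applied to general weights.

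\begin{Lem}\label{lem_pair}
If $\Phi$ is PTP, $(V,V')\in\mathcal{A}_q(\Phi)$ and $(W,W')\in\mathcal{A}_p(\Phi)$, then $\Tr[VW]\leq\Tr[V'W']$.
\end{Lem}
{\it Proof}:
Put $G=V'^{-1/2}(V'^{1/2}W'V'^{1/2})^qV'^{-1/2}$. Since $\Phi^*$ is positive and unital, Choi's inequality \cite{Choi} gives $\Phi^*(G)^{-1}\leq\Phi^*(G^{-1})$. Hence
\begin{equation}\label{two}
\begin{aligned}
N_q(\Phi^*(G),V)&\leq N_q(G,V')=\Tr[V'W']^q,\\
N_p(\Phi^*(G)^{-1},W)&\leq N_p(G^{-1},W')=\Tr[V'W']^p.
\end{aligned}
\end{equation}
By (\ref{holder}), the product of the left-hand sides is at least $\Tr[VW]$.
\hfill\qed

\vspace{2mm}
We can now prove the interpolation theorem.

\begin{The}\label{the_mean}
Let $0<p<1$, and let $\Phi$ be a positive map, not necessarily trace-preserving. If $(W_0,W_0')$ and $(W_1,W_1')$ belong to $\mathcal{A}_p(\Phi)$, then so does $(W_0\,\sigma\,W_1,\,W_0'\,\sigma\,W_1')$ for every Kubo--Ando mean $\sigma$.
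\end{The}
{\it Proof}:
For $H>0$, put $L=\Phi^*(H)$ and
$$\Phi_H(Z)\equiv H^{1/2}\Phi(L^{-1/2}ZL^{-1/2})H^{1/2}.$$
This map is PTP. We claim that $(W,W')\in\mathcal{A}_p(\Phi)$ if and only if
\begin{equation}\label{linear}
\Tr[Z^qL^{1/2}WL^{1/2}]\leq\Tr[\Phi_H(Z)^qH^{1/2}W'H^{1/2}]\quad\mbox{for all }H,Z>0.
\end{equation}
If $(W,W')\in\mathcal{A}_p(\Phi)$, then for every $G>0$,
$$N_p(\Phi_H^*(G),L^{1/2}WL^{1/2})=N_p(\Phi^*(H^{1/2}GH^{1/2}),W)\leq N_p(G,H^{1/2}W'H^{1/2}).$$
Thus $(L^{1/2}WL^{1/2},H^{1/2}W'H^{1/2})\in\mathcal{A}_p(\Phi_H)$. We also have $(Z^q,\Phi_H(Z)^q)\in\mathcal{A}_q(\Phi_H)$ by Lemma \ref{lem_sand}, so Lemma \ref{lem_pair} gives (\ref{linear}).

Conversely, assume (\ref{linear}) and take $Z$ of trace one, proportional to $(L^{1/2}WL^{1/2})^{1/p}$. The left-hand side is then $N_p(\Phi^*(H),W)$. The right-hand side is at most $N_p(H,W')$ by H\"older's inequality, because $\Tr[\Phi_H(Z)]=1$. This proves the claim.

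The inequalities (\ref{linear}) are linear in $(W,W')$, so $\mathcal{A}_p(\Phi)$ is convex. For the same reason $\mathcal{A}_q(\Phi^*)$ is convex. By Lemma \ref{lem_dual}, the latter fact says that
$$(W_0\,!_t\,W_1,\;W_0'\,!_t\,W_1')\in\mathcal{A}_p(\Phi),\qquad 0\leq t\leq 1.$$
We insert these pairs in (\ref{linear}) and integrate with respect to the measure in (\ref{ka}).
\hfill\qed

\begin{Rem}
For weighted geometric means, results of this type come from complex interpolation, which applies to arbitrary linear maps. For general means, positivity cannot be dropped. Consider $H\mapsto H_{12}+H_{21}$ on $M_2(\mathbb{C})$. The inequality $w|H_{12}+H_{21}|\leq N_p(H,\mathrm{diag}(x,y))$ holds for all $H>0$ exactly when $w\leq\sqrt{xy}$. This is satisfied by $(w,x,y)=(2,1,4)$ and $(2,4,1)$, but not by their harmonic mean $(2,8/5,8/5)$.
\end{Rem}

\begin{Cor}\label{cor_mean}
Let $0<p<1$, let $\Phi$ be PTP, and let $\sigma,\sigma'$ be Kubo--Ando means. For $X,Y,Z_0,Z_1>0$, we have
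\begin{itemize}
\item[(i)] $\Tr[(Z_0^{q}\,\sigma' Z_1^{q})(X^p\,\sigma\,Y^p)]\leq\Tr[(\Phi(Z_0)^{q}\,\sigma'\,\Phi(Z_1)^{q})(\Phi(X)^p\,\sigma\,\Phi(Y)^p)]$,
\item[(ii)] $\Tr[(X^p\,\sigma\,Y^p)^{1/p}]\leq\Tr[(\Phi(X)^p\,\sigma\,\Phi(Y)^p)^{1/p}]$.
\end{itemize}
\end{Cor}
{\it Proof}:
By Lemma \ref{lem_sand} and Theorem \ref{the_mean}, $(X^p\sigma Y^p,\Phi(X)^p\sigma\Phi(Y)^p)\in\mathcal{A}_p(\Phi)$, and similarly for $q$. Lemma \ref{lem_pair} gives (i). The choice $H=I$ in the definition of $\mathcal{A}_p(\Phi)$ gives (ii).
\hfill\qed

\vspace{2mm}
For the $\lambda$-geometric mean, the trace in (ii) is the intermediate term in Furuichi's proof of (\ref{furuichi}). For channels, (ii) follows from Hiai's concavity theorem \cite{Hiai}.

\section{On the monotonicity of trace functions related to Tsallis relative entropy}
In this section, we consider
$$Q_{f,p}(X|Y)\equiv\Tr[Xf(X^{-p/2}Y^pX^{-p/2})],\qquad X,Y>0,$$
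for $p>0$ and an arbitrary function $f:(0,\infty)\to\mathbb{R}$. We use the following form of Petz's theorem on monotone metrics.

\begin{Lem}{\bf (\cite{Petz})}\label{lem_petz}
Let $k:(0,\infty)\to[0,\infty)$ be continuous with $k(1/x)=xk(x)$. For $X>0$ with eigenvalues $x_i$, and for Hermitian $V$ written in an orthonormal eigenbasis of $X$, put
$$\gamma^k_X(V)\equiv\sum_{i,j}x_j^{-1}k(x_i/x_j)|V_{ij}|^2.$$
If $\gamma^k_{\Phi(X)}(\Phi(V))\leq\gamma^k_X(V)$ for all $X,V$ and all channels $\Phi$, then $-k$ is operator monotone.
\end{Lem}

Petz's theorem says that, for $k>0$, the metric $\gamma^k$ is monotone if and only if $1/k$ is operator monotone. The case $k\geq0$ follows by applying it to $k(x)+\eta/(1+x)$ and letting $\eta\downarrow0$.

\begin{Lem}\label{lem_exp}
If $f$ is smooth, $X>0$ and $V$ is Hermitian, then
$$Q_{f,p}(X|X+\varepsilon V)=f(1)\Tr[X]+\varepsilon pf'(1)\Tr[V]-\frac{\varepsilon^2}{2}\gamma_X^k(V)+O(\varepsilon^3),$$
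where
\begin{equation}\label{kernel}
k(x)=f'(1)\frac{(x^p-1)(x^{1-p}-1)}{(x-1)^2}-f''(1)\frac{(x+1)(x^p-1)^2}{2x^p(x-1)^2}.
\end{equation}
\end{Lem}
{\it Proof}:
Put $Y=X+\varepsilon V$ and $C=X^{-p/2}Y^pX^{-p/2}$. Then
$$Q_{f,p}(X|Y)=f(1)\Tr[X]+f'(1)\Tr[X(C-I)]+\frac{f''(1)}{2}\Tr[X(C-I)^2]+O(\varepsilon^3).$$
Let $h[\cdot,\cdot]$ and $h[\cdot,\cdot,\cdot]$ be the divided differences of $h(x)=x^p$. Up to $O(\varepsilon^3)$, the Taylor expansion of $Y^p$ gives
\begin{align*}
\Tr[X(C-I)]&=\Tr[X^{1-p}Y^p-X]=\varepsilon p\Tr[V]+\varepsilon^2\sum_{i,j}x_i^{1-p}h[x_i,x_i,x_j]\,|V_{ij}|^2,\\
\Tr[X(C-I)^2]&=\varepsilon^2\sum_{i,j}\frac{x_i+x_j}{2(x_ix_j)^p}\,h[x_i,x_j]^2\,|V_{ij}|^2.
\end{align*}
It remains to symmetrize the first sum by means of
$$x^{1-p}h[x,x,y]+y^{1-p}h[y,y,x]=-h[x,y]\,\frac{x^{1-p}-y^{1-p}}{x-y}.$$
\hfill\qed

\begin{The}\label{the_main}
For $p>0$ and $f:(0,\infty)\to\mathbb{R}$, the following are equivalent, where matrices of all sizes are allowed.
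\begin{itemize}
\item[(i)] $Q_{f,p}(X|Y)\leq Q_{f,p}(\Phi(X)|\Phi(Y))$ for all PTP maps $\Phi$ and all $X,Y>0$.
\item[(ii)] The same inequality holds for all channels and all invertible density matrices.
\item[(iii)] $Q_{f,p}$ is jointly concave on $P_n(\mathbb{C})\times P_n(\mathbb{C})$ for every $n$.
\item[(iv)] One of the following holds:
\begin{itemize}
\item[(a)] $0<p<1$ and $f$ is operator monotone;
\item[(b)] $p=1$ and $f$ is operator concave;
\item[(c)] $1<p\leq2$ and $f(x)=a-bx$ with $a\in\mathbb{R}$, $b\geq0$;
\item[(d)] $p>2$ and $f$ is constant.
\end{itemize}
\end{itemize}
\end{The}
{\it Proof}:
(iv) $\Rightarrow$ (i). In case (a), L\"owner's theorem \cite{Bha} gives a finite positive measure $\mu$ such that
$$f(x)=f(1)+\int_{[0,1]}f_t(x)\,d\mu(t),\qquad f_t(x)\equiv\frac{x-1}{(1-t)x+t}.$$
Hence
\begin{equation}\label{defect}
Q_{f,p}(\Phi(X)|\Phi(Y))-Q_{f,p}(X|Y)=\int_{[0,1]}\delta(t)\,d\mu(t),
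\end{equation}
where $\delta(t)\equiv Q_{f_t,p}(\Phi(X)|\Phi(Y))-Q_{f_t,p}(X|Y)$ is continuous on $[0,1]$. Since $1+tf_t(x)=1\,!_t\,x$, we have
\begin{equation}\label{harm}
t\,Q_{f_t,p}(X|Y)=\Tr[X^{1-p}(X^p\,!_t\,Y^p)]-\Tr[X].
\end{equation}
Corollary \ref{cor_mean} (i) with $Z_0=Z_1=X$ gives $\delta(t)\geq0$ for $t>0$, and $\delta(0)\geq0$ follows by continuity.

Case (b) is known \cite{HM}. The map $\Lambda(A)=\Phi(X)^{-1/2}\Phi(X^{1/2}AX^{1/2})\Phi(X)^{-1/2}$ is positive and unital, so $\Lambda(f(C))\leq f(\Lambda(C))$ by \cite{Choi}. We take $C=X^{-1/2}YX^{-1/2}$, multiply by $\Phi(X)$ and take the trace.

In case (c), we have $Q_{f,p}(X|Y)=a\Tr[X]+b\,Q_{g,p-1}(Y|X)$ with $g(x)=-1/x$, so (a) or (b) applies. Case (d) is trivial, and so is (i) $\Rightarrow$ (ii).

\vspace{2mm}
(ii) $\Leftrightarrow$ (iii). This is the standard argument. The function $Q_{f,p}$ is unitarily invariant, homogeneous of degree one and additive on direct sums. Condition (ii) extends to all $X,Y>0$: we append scalars $x,y>0$ so that $X\oplus x$ and $Y\oplus y$ have equal traces, and use the channel $Z\mapsto\Phi(Z_{11})\oplus Z_{22}$. Applying the channel
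$$\Sigma:M_{2n}(\mathbb{C})\to M_n(\mathbb{C}),\qquad\Sigma(Z)\equiv Z_{11}+Z_{22},$$
to direct sums then gives (iii).

Conversely, (iii) implies that $Q_{f,p}$ is continuous. By averaging over the unitaries of one tensor factor, it also implies that $Q_{f,p}$ increases under partial traces. Let $S$ be a Stinespring isometry of $\Phi$. We apply the partial trace to $SXS^*+\varepsilon(I-SS^*)$ and $SYS^*+\varepsilon(I-SS^*)$, and let $\varepsilon\downarrow0$ to obtain (ii).

\vspace{2mm}
(ii) and (iii) $\Rightarrow$ (iv). By (iii) with $n=1$, $f$ is continuous. We first show that it is operator concave. For $A,B,X\in P_n(\mathbb{C})$, put
$$C=\frac12\begin{pmatrix}A+B&A-B\\A-B&A+B\end{pmatrix},\quad X_\varepsilon=X\oplus\varepsilon I,\quad Y_\varepsilon=(X_\varepsilon^{p/2}CX_\varepsilon^{p/2})^{1/p}.$$
As $\varepsilon\downarrow0$, we have $\Sigma(X_\varepsilon)\to X$ and $\Sigma(Y_\varepsilon)\to(X^{p/2}\frac{A+B}{2}X^{p/2})^{1/p}$, while $Q_{f,p}(X_\varepsilon|Y_\varepsilon)=\Tr[X_\varepsilon f(C)]\to\Tr[Xf(C)_{11}]$. Monotonicity under $\Sigma$ therefore yields
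$$\Tr\left[X\,\frac{f(A)+f(B)}{2}\right]\leq\Tr\left[Xf\left(\frac{A+B}{2}\right)\right].$$
Since $X>0$ is arbitrary, $f$ is operator concave, and in particular smooth. This settles $p=1$.

Next we use Lemma \ref{lem_exp}. The function $k$ in (\ref{kernel}) satisfies $k(1/x)=xk(x)$. It is non-negative by (iii), applied to off-diagonal $2\times2$ matrices $V$. The terms of order zero and one in the expansion are preserved by channels, so $\gamma^k$ decreases under channels. By Lemma \ref{lem_petz}, $-k$ is operator monotone.

For $c>0$, the function $f(c\,\cdot)$ satisfies the same hypotheses as $f$, because $Q_{f(c\,\cdot),p}(X|Y)=Q_{f,p}(X|c^{1/p}Y)$. Thus any conclusion on the signs of $f'(1)$ and $f''(1)$ holds at every point of $(0,\infty)$.

Let $0<p<1$. Formula (\ref{kernel}), with principal powers, continues $k$ analytically to the upper half-plane. There $\mathrm{Im}\,k\leq0$ by L\"owner's theorem. The second term of (\ref{kernel}) vanishes at $x=-1$, and we find
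$$\lim_{\theta\uparrow\pi}k(e^{i\theta})=-\frac{i}{2}f'(1)\sin\pi p.$$
Hence $f'\geq0$. For $\eta>0$, the function $f(\cdot+\eta)-f(\eta)$ is then non-negative and operator concave on $[0,\infty)$, and so it is operator monotone \cite[Theorem V.2.5]{Bha}. Letting $\eta\downarrow0$ gives (a).

Let $p>1$. Since $k$ is non-negative and non-increasing, it is bounded as $x\to\infty$. By (\ref{kernel}), $x^{1-p}k(x)\to-f''(1)/2$. Hence $f''=0$, that is, $f(x)=a-bx$. Now $x^{2-p}k(x)\to b$, which gives $b\geq0$, and $b=0$ if $p>2$.
\hfill\qed

\vspace{2mm}
We turn to the equality case. We say that a PTP map $\Phi$ is {\it reversible} on $\{X,Y\}$ if there is a PTP map sending $\Phi(X)$ to $X$ and $\Phi(Y)$ to $Y$. The following is the case $z=1$ of the results of van Luijk and Wilming on $\alpha$-$z$ R\'enyi divergences.

\begin{Lem}{\bf (\cite[Section 9.3]{LW})}\label{lem_lw}
Let $\Phi$ be PTP, let $X,Y$ be invertible density matrices, and let $\alpha\in(0,1)\cup(1,2)$. If $\Tr[\Phi(X)^\alpha\Phi(Y)^{1-\alpha}]=\Tr[X^\alpha Y^{1-\alpha}]$, then $\Phi$ is reversible on $\{X,Y\}$.
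\end{Lem}

We reduce our problem to this lemma. The use of the maximum principle on a strip follows Jen\v{c}ov\'a \cite{Jen}; see also \cite{HJ}.

\begin{The}\label{the_equality}
Let $0<p<1$ and let $f$ be a non-constant operator monotone function on $(0,\infty)$. For a PTP map $\Phi$ and invertible density matrices $X,Y$, we have
$$Q_{f,p}(\Phi(X)|\Phi(Y))=Q_{f,p}(X|Y)$$
if and only if $\Phi$ is reversible on $\{X,Y\}$.
\end{The}
{\it Proof}:
If $\Phi$ is reversible, we apply Theorem \ref{the_main} to $\Phi$ and to the reversing map.

Conversely, assume equality. The measure $\mu$ in (\ref{defect}) is non-zero, so $\delta(t)=0$ for some $t\in[0,1]$. If $t=0$, then $\Tr[X^{1+p}Y^{-p}]$ is preserved, because $f_0(x)=1-1/x$, and Lemma \ref{lem_lw} applies.

Let $t>0$. We put $q=1-p$ and
$$C=X^{-p/2}Y^pX^{-p/2},\quad W=X^p\,!_t\,Y^p,\quad U=X^{q/2}WX^{q/2},\quad u(z)=X^{-z/2}U^zX^{-z/2}.$$
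A tilde denotes the same objects formed from $\tilde X=\Phi(X)$ and $\tilde Y=\Phi(Y)$. By (\ref{harm}), $\Tr[U]=\Tr[\tilde U]$, and we call this number $\tau$.

Thus equality holds in Lemma \ref{lem_pair} for the pairs $(X^q,\tilde X^q)$ and $(W,\tilde W)$, and so both inequalities in (\ref{two}) are equalities. Here $G=\tilde u(q)$. With $M=X^{q/2}\Phi^*(G)X^{q/2}$ and $B=M^{-1/2}UM^{-1/2}$, they read $\Tr[M^{1/q}]=\tau$ and $\Tr[B^{1/p}]=\tau$. Since also $\Tr[MB]=\tau$, the equality condition in H\"older's inequality gives $B^{1/p}=M^{1/q}$, that is, $M=U^q$.

Consider the entire function
$$F(z)=\Tr[U^{1-z}X^{z/2}\Phi^*(\tilde u(z))X^{z/2}].$$
It is bounded on the strip $0\leq\mathrm{Re}\,z\leq1$, and $F(q)=\tau$. By the Russo--Dye theorem, positive unital maps contract the operator norm, and hence PTP maps contract the trace norm. For real $s$ the matrix $\tilde u(is)$ is unitary, so $|F(is)|\leq\tau$. The map $R(T)=X^{1/2}\Phi^*(\tilde X^{-1/2}T\tilde X^{-1/2})X^{1/2}$ is PTP, so
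$$|F(1+is)|\leq\|R(\tilde X^{-is/2}\tilde U^{1+is}\tilde X^{-is/2})\|_1\leq\tau.$$
By the maximum principle, $F$ is constant and equal to $\tau$.

A contraction $T$ with $\Tr[UT]=\Tr[U]$ must be $I$, since $U>0$. Hence $F(is)=\tau$ gives
\begin{equation}\label{cocycle}
\Phi^*(\tilde u(is))=u(is),\qquad s\in\mathbb{R}.
\end{equation}

Let $J$ be the set of Hermitian matrices $A$ with $\Phi^*(A^2)=\Phi^*(A)^2$. By Kadison's inequality $\Phi^*(A^2)\geq\Phi^*(A)^2$, it is the null space of a non-negative quadratic form, and hence a real linear space. Write $\tilde u(is)=A_1+iA_2$ with $A_1,A_2$ Hermitian. Both $\tilde u(is)$ and $u(is)$ are unitary, so
$$\Phi^*(A_1^2+A_2^2)=I=\Phi^*(A_1)^2+\Phi^*(A_2)^2,$$
which forces $A_1,A_2\in J$. By analytic continuation and (\ref{cocycle}), we have $\tilde u(z)\in J+iJ$ and $\Phi^*(\tilde u(z))=u(z)$ for all $z$. In particular, the Hermitian matrix $\tilde u(1)$ lies in $J$.

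On the commutative algebra generated by $I$ and $\tilde u(1)$, the map $\Phi^*$ is completely positive, and so it is multiplicative there by the multiplicative domain theorem \cite{Choi}. Thus $\Phi^*(g(\tilde u(1)))=g(u(1))$ for every polynomial $g$. Now $u(1)=I\,!_t\,C$ and $\tilde u(1)=I\,!_t\,\tilde C$, and $x\mapsto1\,!_t\,x$ is injective. Choosing $g$ to interpolate its inverse on both spectra, we get $\Phi^*(\tilde C)=C$. Therefore
$$\Tr[\tilde X^{1-p}\tilde Y^p]=\Tr[\tilde X\tilde C]=\Tr[XC]=\Tr[X^{1-p}Y^p],$$
and Lemma \ref{lem_lw} applies.
\hfill\qed

\begin{Rem}
Theorem \ref{the_equality} needs no assumption on the support of the representing measure of $f$, in contrast with the equality theorems for standard and geodesic $f$-divergences \cite{HM,CC}. For example, it covers $f(x)=x/(1+x)$. It does not extend to $p=1$, since a channel can preserve the maximal $f$-divergences without being reversible \cite{HM}.
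\end{Rem}

We now answer the question raised in the introduction.

\begin{Cor}\label{cor_triangle}
Let $\lambda\in\mathbb{R}$ and $p>0$.
\begin{itemize}
\item[(i)] Each of the following properties of $D_{\lambda,p}$, required for positive definite matrices of all sizes, is equivalent to $|\lambda|\leq p\leq1$: it decreases under PTP maps; it decreases under channels; it is jointly convex.
\item[(ii)] In particular, the Hiai--Petz bound $\frac1p\Tr[X\log(X^{p/2}Y^{-p}X^{p/2})]$ has these properties if and only if $p\leq1$.
\item[(iii)] If $|\lambda|\leq p<1$, then a PTP map preserves $D_{\lambda,p}(X|Y)$ for invertible density matrices $X,Y$ if and only if it is reversible on $\{X,Y\}$.
\end{itemize}
\end{Cor}
{\it Proof}:
We have $D_{\lambda,p}=-Q_{f,p}$ with $f=\frac1p\ln_{\lambda/p}$. This function is strictly increasing, which excludes cases (c) and (d) of Theorem \ref{the_main}. Its operator monotonicity and its operator concavity are each equivalent to $|\lambda/p|\leq1$. This proves (i), and (ii) is the case $\lambda=0$. Part (iii) follows from Theorem \ref{the_equality}.
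\hfill\qed

\begin{Rem}
The line $p=\lambda$ also explains the counter-example in \cite{Fur}. Let $0<\lambda\leq1$. For $p\geq\lambda$, inequality (\ref{furuichi}) is known \cite{BLP,FS}. For $p<\lambda$, the function $f=\frac1p\ln_{\lambda/p}$ has $f''(1)=(\lambda-p)/p^2>0$, so the function (\ref{kernel}) is negative for large $x$. By Lemma \ref{lem_exp} with off-diagonal $V$, $D_{\lambda,p}$ then takes negative values on $2\times2$ density matrices, where $D_\lambda\geq0$. Hence (\ref{furuichi}) fails for every $p<\lambda$. Thus, for $0<\lambda\leq 1$ and $0<p\leq1$, the function $D_{\lambda,p}$ is an upper bound for the Tsallis relative entropy exactly when it is monotone.
\end{Rem}

\begin{thebibliography}{99}
\bibitem{HP} F. Hiai and D. Petz, The Golden--Thompson trace inequality is complemented, Linear Algebra Appl. 181 (1993), 153--185.
\bibitem{Fur} S. Furuichi, Matrix trace inequalities on the Tsallis entropies, J. Inequal. Pure Appl. Math. 9 (2008), Art. 1.
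\bibitem{MR} A. M\"uller-Hermes and D. Reeb, Monotonicity of the quantum relative entropy under positive maps, Ann. Henri Poincar\'e 18 (2017), 1777--1788.
\bibitem{Kato} S. Kato, On $\alpha$-$z$-R\'enyi divergence in the von Neumann algebra setting, arXiv:2311.01748.
\bibitem{HJ} F. Hiai and A. Jen\v{c}ov\'a, $\alpha$-$z$-R\'enyi divergences in von Neumann algebras: data-processing inequality, reversibility, and monotonicity properties in $\alpha,z$, arXiv:2404.07617.
\bibitem{HM} F. Hiai and M. Mosonyi, Different quantum $f$-divergences and the reversibility of quantum operations, Rev. Math. Phys. 29 (2017), 1750023.
\bibitem{MBV} M. Mosonyi, G. Bunth and P. Vrana, Geometric relative entropies and barycentric R\'enyi divergences, arXiv:2207.14282.
\bibitem{CC} \'A. Capel and P. Costa Rico, Geodesic quantum $f$-divergences, arXiv:2608.15833.
\bibitem{FLO} K. Furuya, N. Lashkari and S. Ouseph, Monotonic multi-state quantum $f$-divergences, arXiv:2103.09893.
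\bibitem{Roy} P. Roy, Characterization of additive quantum R\'enyi divergences, arXiv:2612.50025.
\bibitem{KA} F. Kubo and T. Ando, Means of positive linear operators, Math. Ann. 246 (1980), 205--224.
\bibitem{Bei} S. Beigi, Sandwiched R\'enyi divergence satisfies data processing inequality, J. Math. Phys. 54 (2013), 122202.
\bibitem{Zha} H. Zhang, From Wigner--Yanase--Dyson conjecture to Carlen--Frank--Lieb conjecture, Adv. Math. 365 (2020), 107053.
\bibitem{Choi} M.-D. Choi, A Schwarz inequality for positive linear maps on $C^*$-algebras, Illinois J. Math. 18 (1974), 565--574.
\bibitem{Hiai} F. Hiai, Concavity of certain matrix trace and norm functions, arXiv:1210.7524.
\bibitem{Petz} D. Petz, Monotone metrics on matrix spaces, Linear Algebra Appl. 244 (1996), 81--96.
\bibitem{Bha} R. Bhatia, Matrix Analysis, Springer, 1997.
\bibitem{LW} L. van Luijk and H. Wilming, Sufficiency and Petz recovery for positive maps, arXiv:2604.08380.
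\bibitem{Jen} A. Jen\v{c}ov\'a, Preservation of a quantum R\'enyi relative entropy implies existence of a recovery map, J. Phys. A 50 (2017), 085303.
\bibitem{BLP} N. Bebiano, R. Lemos and J. da Provid\^encia, Inequalities for quantum relative entropy, Linear Algebra Appl. 401 (2005), 159--172.
\bibitem{FS} M. Fujii and Y. Seo, Matrix trace inequalities related to the Tsallis relative entropies of real order, J. Math. Anal. Appl. 498 (2021), 124877.
\end{thebibliography}

\end{document}
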